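# The Price of a Constraint in Gaussian Process Regression and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained Gaussian process (CGP) multiplies a Gaussian process prior by one probit factor for each linear inequality. We ask how much risk must be charged to each factor, whatever other factors are present, and find the exact answer. Each constraint has a *price*, an explicit function of its hardness and of its probability of surviving a Gaussian perturbation of the true function. For every kernel, design and system of constraints, the regression risk of the posterior mean is at most the usual unconstrained bound plus the sum of the prices. No smaller price function has this property. A correct constraint costs at most twice its probability of failing under the perturbation, and so never more than one degree of freedom. A companion inequality extends Hartigan's theorem on uniform priors to Gaussian priors and soft constraints. Treating labels as constraints, we also show that the exact probit Gaussian process classifier has worst-case error of order $\sqrt{\log(n\gamma^2)}/(n\gamma^2)$ at margin $\gamma$.

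## 1. The Idea

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. Consider constraints
$$u_j(g)=a_j(g)+b_j\ge0,\qquad j=1,\dots,J,$$
where each $a_j$ is a bounded linear functional on $\mathcal H$, such as a value or a difference of values. The CGP of Liu (2019) reweights $GP(0,k)$ by
$$f(\mathcal C\mid g)=\prod_{j=1}^J\Phi\{u_j(g)\}.$$
Here $\Phi$ and $\phi$ are the standard normal distribution function and density. Riihimäki & Vehtari (2010) used the same factors to encode monotonicity.

Liu judges a target $g^*$ by how feasible it remains under a small Gaussian perturbation, and uses this as a yes-or-no condition for posterior concentration. We ask a quantitative question instead. **Can the risk of a CGP be charged to its constraints one by one, according to their feasibility under perturbation, and what is the smallest valid charge?**

The difficulty is that constraints interact. Correct constraints can form a thin cone with the target at its tip, and the posterior mean is then pushed far from the tip. Zhou et al. (2020) study a bias of this kind for truncated normal priors. The closed form of the CGP mean is of little help, because it involves $J$-dimensional orthant probabilities. We show that the interaction can nevertheless be controlled by a one-dimensional comparison, which loses nothing in the worst case.

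### 1.1 The Price Function

Write $\lambda=\phi/\Phi$. For $0\le\rho<1$ and $m\in\mathbb R$, put
$$\chi_\rho(m)=\sup_{t\in\mathbb R}\ \lambda(t)\{t+\rho\lambda(t)-m\}. \tag{1}$$

**Definition 1 (price).** Let $s$ be a centred Gaussian perturbation. For a function $h$, set
$$v_j=\operatorname{var}a_j(s),\qquad r_j=(1+v_j)^{1/2},\qquad \rho_j=\frac{v_j}{1+v_j},\qquad m_j(h)=\frac{u_j(h)}{r_j}.$$
We call $\rho_j$ the *hardness* of constraint $j$ and $\chi_{\rho_j}\{m_j(h)\}$ its *price* at $h$. The total price is
$$\mathcal P(h)=\sum_{j=1}^J\chi_{\rho_j}\{m_j(h)\}.$$

Since $E\,\Phi\{u_j(h+s)\}=\Phi\{m_j(h)\}$, the price depends on $h$ only through the average feasibility of $h+s$ for that one constraint.

**Lemma 1 (size of the price).** *We have*
$$\chi_\rho(m)\le2\{1-\Phi(m)\}\quad(m\ge0),\qquad \chi_\rho(m)\le\frac{1}{2(1-\rho)}\log\frac1{\Phi(m)}\quad(m\in\mathbb R).$$
*Moreover, $\chi_\rho(0)\to1$ as $\rho\to1$.*

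*Proof.* See Section A.2.

### 1.2 The Mean of a CGP

Let $g\in\mathbb R^D$ have density proportional to
$$\phi(g\mid\mu,S)\prod_{j=1}^J\Phi(a_j^\top g+b_j), \tag{2}$$
where $\phi(\cdot\mid\mu,S)$ is a nonsingular Gaussian density. Let $\hat g$ be the mean of (2), and use Definition 1 with $s\sim N(0,S)$. Let $p_j$ be the expectation of $\Phi\{u_j(g)\}$ under the law obtained from (2) by deleting factor $j$.

**Proposition 1.** *There are real numbers $t_1,\dots,t_J$ such that*
$$S^{-1}(\hat g-\mu)=\sum_j\frac{\lambda(t_j)}{r_j}\,a_j,\qquad m_j(\hat g)\le t_j+\rho_j\lambda(t_j),\qquad p_j\ge\Phi(t_j). \tag{3}$$
*Consequently, for every $h\in\mathbb R^D$,*
$$(\hat g-\mu)^\top S^{-1}(\hat g-h)\le\sum_j\lambda(t_j)\{t_j+\rho_j\lambda(t_j)-m_j(h)\}\le\mathcal P(h). \tag{4}$$

*Proof.* See Section A.3.

The expansion of the mean in (3) is standard. The two inequalities would be equalities if, after deleting factor $j$, the variable $u_j(g)$ were Gaussian with variance $v_j$. Treating this variable as Gaussian is the cavity approximation of Opper & Winther (2000). Proposition 1 says that, with the variance $v_j$, the Gaussian formulas hold for the exact law as inequalities.

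## 2. Regression and Classification

### 2.1 Regression

Let $y_i=g^*(z_i)+\sigma\xi_i$ for $i=1,\dots,n$, with fixed inputs, known $\sigma$ and independent standard normal errors. Let $K$ be the kernel matrix and $\hat g$ the CGP posterior mean. Define
$$\|g\|_n^2=\frac1n\sum_i g(z_i)^2,\qquad R=\frac n{\sigma^2}E\|\hat g-g^*\|_n^2,\qquad d_n=\operatorname{tr}\{K(K+\sigma^2I)^{-1}\}.$$
Prices are computed with $s\sim GP(0,k')$, where $k'$ is the posterior covariance of the *unconstrained* process. They do not depend on the responses.

**Theorem 1 (prices add).** *For every kernel, design, system of constraints and $g^*\in\mathcal H$,*
$$R\le d_n+\tfrac14\|g^*\|_{\mathcal H}^2+\mathcal P(g^*). \tag{5}$$
*If $u_j(g^*)\ge0$ for all $j$, then*
$$R\le d_n+\tfrac14\|g^*\|_{\mathcal H}^2+2\sum_j\big[1-E\,\Phi\{u_j(g^*+s)\}\big]\le d_n+\tfrac14\|g^*\|_{\mathcal H}^2+J. \tag{6}$$
*The bound (6) also holds for hard constraints, with $\Phi(u)$ replaced by $1\{u\ge0\}$ in both the prior and the bound, provided that the feasible set has positive Gaussian probability.*

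*Proof.* See Section B.1.

The first two terms are the usual variance and bias bounds for kernel ridge regression. For hard constraints, the remaining term is twice the expected number of constraints that $g^*+s$ violates. The angles between the constraints and the probability of their intersection do not appear.

The coefficients $1$ and $1/4$ cannot be lowered even without constraints. To see this, take $n=\sigma=1$ and $k\equiv\kappa$. For the first coefficient let $g^*=0$ and $\kappa\to\infty$. For the second let $\kappa=1$ and $g^*\to\infty$. The price function is also optimal.

**Theorem 2 (the price is exact).** *Fix $\rho\in(0,1)$ and $m\in\mathbb R$. For all large $J$ there is a regression problem with $g^*=0$, $d_n<1$ and $J$ constraints, each having $\rho_j=\rho$ and $m_j(g^*)=m$, such that*
$$R/J\to\chi_\rho(m)\qquad(J\to\infty).$$

*Proof.* See Section B.2.

Thus (5) becomes false if $\chi$ is lowered at any one such point, even if the other two terms are multiplied by arbitrary constants. Taking $m=0$ and $\rho\to1$ shows that the factor $2$ and the coefficient of $J$ in (6) are optimal.

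Theorem 2 concerns the worst case, and (5) can overcharge constraints that largely repeat one another. For these we have a second bound. Let $G$ be the $GP(0,k)$ covariance matrix of the $n+J$ variables $g(z_i)/\sigma$ and $a_j(g)$, and put $d_n^+=\operatorname{tr}\{G(I+G)^{-1}\}$. This is the effective dimension obtained by counting each constraint as an observation with unit noise.

**Theorem 3 (risk and unperturbed feasibility).** *For $g^*\in\mathcal H$,*
$$R\le d_n^++\tfrac14\|g^*\|_{\mathcal H}^2+\tfrac12\log\frac1{f(\mathcal C\mid g^*)}. \tag{7}$$
*If $y\sim N(\theta,I_n)$ and the possibly improper prior density on $\mathbb R^n$ is $f(\mathcal C\mid\cdot)$ itself, then the posterior mean satisfies*
$$E|\hat\theta-\theta|^2\le n+\tfrac12\log\frac1{f(\mathcal C\mid\theta)}\qquad(\theta\in\mathbb R^n). \tag{8}$$
*The constant $1/2$ is optimal.*

*Proof.* See Section B.3.

The closest earlier result is that of Hartigan (2004). He showed that the posterior mean under the uniform prior on a closed convex set with nonempty interior has risk at most $n$ on that set. For interior points of a polyhedron, this is the hard limit of (8). The proof of Theorem 3 develops his integration by parts, a device also used by Dalalyan et al. (2018) for the Laplace prior. Theorem 2 shows that under a Gaussian prior correct constraints can do harm, and Theorem 1 determines how much.

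Other related bounds are of a different kind. The oracle inequalities with leading constant one of Leung & Barron (2006) and Dalalyan & Tsybakov (2008) temper the likelihood. Their remainders involve prior mass, which here depends on the joint geometry of the constraints. Bellec (2018) gives sharp oracle inequalities for constrained least squares, which is a mode rather than a mean. We know of no earlier bound for a constrained posterior mean with an optimal charge per constraint.

### 2.2 Classification

Let $y_i\in\{-1,1\}$ have likelihood $\Phi\{y_ig(z_i)\}$. As Liu (2019) observes, each label is then one more constraint, so Proposition 1 applies to the posterior. Suppose that $k(z,z)=\kappa>0$ for all $z$, and put $r=(1+\kappa)^{1/2}$ and $\rho=\kappa/(1+\kappa)$. The prices of the $J$ prior constraints are now computed with $s\sim GP(0,k)$.

Call $i$ a *leave-one-out error* if the exact predictive probability of $y_i$, given the other labels, is at most $1/2$.

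**Theorem 4 (error of the exact classifier).**

*(i) For every data set, every $h\in\mathcal H$ and every $c>0$, the number of leave-one-out errors is at most*
$$\frac{\sqrt{\pi/2}}{c}\Big[\tfrac14\|h\|_{\mathcal H}^2+\mathcal P(h)+\sum_i\chi_\rho\Big\{\frac{y_ih(z_i)}r-c\Big\}\Big]. \tag{9}$$

*(ii) Let $J=0$, $\kappa=1$ and $0<\gamma\le1/3$. Consider all kernels and laws of $(z,y)$ for which some $h_0$ with $\|h_0\|_{\mathcal H}\le1$ has $yh_0(z)\ge\gamma$ almost surely. Let $e(n,\gamma)$ be the supremum, over these, of the expected error of the posterior predictive classifier trained on $n$ independent observations. There are absolute constants $c_1,c_2,c_3>0$ such that, for $n\gamma^2\ge c_3$,*
$$c_1\frac{\sqrt{\log(n\gamma^2)}}{n\gamma^2}\le e(n,\gamma)\le c_2\frac{\sqrt{\log(n\gamma^2)}}{n\gamma^2}.$$

*Proof.* See Section B.4.

Bounding leave-one-out errors through expansion coefficients is familiar for support vector machines and posterior modes (Vapnik, 1998; Jaakkola & Haussler, 1999). Proposition 1 makes this argument available for the exact posterior. The hard-margin support vector machine has expected error $O\{1/(n\gamma^2)\}$, while PAC-Bayesian margin bounds carry a full logarithmic factor (McAllester, 2003). The worst-case rate of the Bayesian classifier lies strictly between the two.

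## 3. Posterior Concentration

### 3.1 Feasibility and Total Price

The $\epsilon$-feasibility condition of Liu (2019) asks that the perturbed target be on average at least as feasible as the perturbed zero function. When the constraints grow with the design, this comparison is not enough.

For example, take $k\equiv1$, $\sigma=1$, $g^*\equiv\theta>0$ and one factor $\Phi\{g(z_i)\}$ at each input. The condition holds for small $\epsilon$, because $\Phi$ is increasing. The posterior density of the constant value $w$ is proportional to
$$\exp\big[n\{\log\Phi(w)-(w-\bar y)^2/2\}-w^2/2\big].$$
It concentrates at the root of $w=\theta+\lambda(w)$, so it is inconsistent. The total price detects this, since it is of order $n$.

### 3.2 Concentration for an Arbitrary Target

We return to the setting of Section 2.1. The target need not lie in $\mathcal H$ or satisfy the constraints.

**Theorem 5.** *For every $g^*$ and every $h\in\mathcal H$,*
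$$E\|\hat g-g^*\|_n^2\le\|h-g^*\|_n^2+\frac{2\sigma^2}n\Big\{d_n+\tfrac14\|h\|_{\mathcal H}^2+\mathcal P(h)\Big\}. \tag{10}$$
*Let $\epsilon_n^2$ be $\sigma^2d_n/n$ plus the infimum of the right side over $h$. Then the posterior $\Pi(\cdot\mid y)$ satisfies, for every $M>0$,*
$$E\,\Pi(\|g-g^*\|_n>M\epsilon_n\mid y)\le M^{-2}.$$

*Proof.* See Section B.1.

The bound has the same structure as the concentration function for unconstrained processes (van der Vaart & van Zanten, 2011), with the total price as the only extra term. If the approximating function $h$ satisfies the constraints, then any $O(d_n)$ of them leave the order of the bound unchanged.

Many more constraints can be afforded when there is room to move away from their boundaries. Suppose that $h$ satisfies them and that $h_1\in\mathcal H$ has $a_j(h_1)\ge r_j$ for all $j$. Lemma 1 then gives $\mathcal P(h+\sqrt{2\log J}\,h_1)\le1$.

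## Appendix A. Derivation

### A.1 Standard Facts

We use four published results.

- **Sampford (1953).** The function $\lambda$ is convex, and $-\lambda'(t)=\lambda(t)\{t+\lambda(t)\}\in(0,1)$. In particular, $\lambda(t)>-t$, the function $\lambda$ decreases from $\infty$ to $0$, and $-\lambda'(t)\to1$ as $t\to-\infty$.
- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Brascamp & Lieb (1976).** A density proportional to $e^{-L}$ with $\nabla^2L\succeq S^{-1}$ has covariance at most $S$.
- **Stein (1981).** If $\xi$ is a standard normal vector and $F$ is Lipschitz, then $E\,\xi^\top F(\xi)=E\operatorname{div}F(\xi)$.

Densities of the form (2) are smooth, have Gaussian tails, and have logarithmic gradients of at most linear growth. Integration by parts against them therefore leaves no boundary terms.

### A.2 Derivation of Lemma 1

*First bound.* Let $m\ge0$ and $\bar\Phi=1-\Phi$, which is convex on $[0,\infty)$. It suffices to bound the expression in (1) with $\rho=1$. For $t\le0$ we have $\lambda(t)\ge2\phi(0)$, so
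$$\lambda(t)\{t+\lambda(t)-m\}\le1-2\phi(0)m\le2\bar\Phi(m).$$
For $t>0$, note that $\phi(t)$ is the covariance of a standard normal $Z$ and $1\{Z>t\}$. Hence $\phi(t)^2\le\Phi(t)\bar\Phi(t)$. Using this and the tangent to $\bar\Phi$ at $t$,
$$\lambda(t)\{t+\lambda(t)-m\}\le\frac{\phi(t)(t-m)+\bar\Phi(t)}{\Phi(t)}\le\frac{\bar\Phi(m)}{\Phi(t)}\le2\bar\Phi(m).$$

*Second bound.* Let $\psi=-\log\Phi$. Then $\psi'=-\lambda$, and $\psi''$ is decreasing with values in $(0,1)$. Therefore
$$\lambda(t)^2=2\int_t^\infty\lambda\psi''\le2\psi''(t)\psi(t)\le2\psi(t).$$
The first inequality says that $\sqrt\psi$ is convex. Its tangent at $t$ gives $\lambda(t)(t-m)\le2\sqrt{\psi(t)\psi(m)}-2\psi(t)$. Thus
$$\lambda(t)\{t+\rho\lambda(t)-m\}\le2\sqrt{\psi(t)\psi(m)}-2(1-\rho)\psi(t)\le\frac{\psi(m)}{2(1-\rho)}.$$

Finally, as $\rho\to1$, the value $\chi_\rho(0)$ increases to $\sup_t\{-\lambda'(t)\}=1$. ∎

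### A.3 Derivation of Proposition 1

Define $t_j$ by $E\lambda\{u_j(g)\}=\lambda(t_j)/r_j$, with the expectation taken under (2). The logarithmic gradient of (2) has mean zero, which gives the identity in (3).

Fix $j$ and drop the subscript. If $v=0$, then $t=b$ and both inequalities are equalities. Suppose that $v>0$, and let $q$ be the density of $u(g)$ when factor $j$ is deleted. Under $N(\mu,S)$, the vector $g$ is an affine function of $u(g)$ plus an independent Gaussian vector. By Prékopa's theorem, $q$ is therefore a Gaussian density of variance $v$ times a positive log-concave function. Under (2), the variable $U=u(g)$ has density $\pi=\Phi q/p$.

*The bound on the mean.* For $\tau\in\mathbb R$, let $U_\tau$ have density
$$\pi_\tau(x)=\Phi(x)\,\phi(x\mid r\tau,v)/\Phi(\tau).$$
A Gaussian convolution and an integration by parts give
$$E\lambda(U_\tau)=\frac{\lambda(\tau)}r,\qquad EU_\tau=r\tau+vE\lambda(U_\tau)=r\{\tau+\rho\lambda(\tau)\}.$$
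The map $\tau\mapsto\tau+\rho\lambda(\tau)$ has derivative at least $1-\rho>0$. We can therefore choose $\tau$ so that $EU_\tau=EU$.

We now use the crossing argument of Karlin & Novikoff (1963). The ratio $\pi/\pi_\tau$ is log-concave, so $I=\{\pi\ge\pi_\tau\}$ is an interval. Suppose that $\pi\ne\pi_\tau$. Equality of the masses shows that $I$ has positive length and is not the whole line. It is not a half-line with endpoint $x_0$, since $(x-x_0)(\pi-\pi_\tau)$ would then have constant sign and integral zero. Hence $I$ is bounded.

Let $\ell$ be the affine function that agrees with $\lambda$ at the endpoints of $I$. By convexity, $(\lambda-\ell)(\pi-\pi_\tau)\le0$ everywhere, while $\int\ell\,(\pi-\pi_\tau)=0$. It follows that $E\lambda(U)\le E\lambda(U_\tau)$, which also holds if $\pi=\pi_\tau$. Thus $\lambda(t)\le\lambda(\tau)$, so $t\ge\tau$ and
$$m(\hat g)=EU/r=\tau+\rho\lambda(\tau)\le t+\rho\lambda(t).$$

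*The bound on $p$.* This is a one-dimensional case of the isoperimetric inequality of Bakry & Ledoux (1996), and we give a direct proof. Let $w=q*\phi$. Then
$$\int_0^\infty w=p,\qquad w(0)=\int\phi q=p\,\lambda(t)/r.$$
By Prékopa's theorem, $w$ is a Gaussian density of variance $r^2$ times a positive log-concave function. Let $w_t$ be the $N(rt,r^2)$ density. The ratio $Q=w/w_t$ is log-concave and satisfies
$$Q(0)=\frac p{\Phi(t)},\qquad\int_0^\infty Qw_t=Q(0)\int_0^\infty w_t.$$
Hence $Q(x)\ge Q(0)$ for some $x>0$. Log-concavity then gives $Q\le Q(0)$ on $(-\infty,0)$. Therefore $1=\int Qw_t\le Q(0)$, that is, $p\ge\Phi(t)$.

To obtain (4), take the inner product of the identity in (3) with $\hat g-h$ and use $a_j^\top(\hat g-h)/r_j=m_j(\hat g)-m_j(h)$. ∎

## Appendix B. Proof

### B.1 Proof of Theorems 1 and 5

Fix $h\in\mathcal H$. Consider the subspace of $\mathcal H$ spanned by $h$, the functions $k(\cdot,z_i)$ and the representers of the $a_j$. Identify it isometrically with $\mathbb R^D$. The parent process is a standard normal vector in this subspace plus an independent centred process that enters neither the likelihood nor the constraints. We may therefore work in $\mathbb R^D$.

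Let $Xg=(g(z_i)/\sigma)_i$, $\theta=(g^*(z_i)/\sigma)_i$ and $Y=\theta+\xi$. The posterior has the form (2), with
$$S^{-1}=I+X^\top X,\qquad S^{-1}\mu=X^\top Y.$$
Inequality (4) becomes
$$\hat g^\top(\hat g-h)+(X\hat g-\theta-\xi)^\top(X\hat g-Xh)\le\mathcal P(h).$$
The first term equals $|\hat g-h/2|^2-|h|^2/4$, and so is at least $-|h|^2/4$.

Let $\Sigma$ be the posterior covariance. The Brascamp–Lieb inequality gives $\Sigma\preceq S$. The map $Y\mapsto X\hat g$ has Jacobian $X\Sigma X^\top$ and is therefore Lipschitz. Since $XX^\top=K/\sigma^2$, Stein's identity gives
$$E\,\xi^\top(X\hat g-Xh)=E\operatorname{tr}(X\Sigma X^\top)\le\operatorname{tr}(XSX^\top)=d_n. \tag{11}$$
Combining these bounds,
$$E\,(X\hat g-\theta)^\top(X\hat g-Xh)\le d_n+\tfrac14\|h\|_{\mathcal H}^2+\mathcal P(h). \tag{12}$$
Taking $h=g^*$ proves (5), and Lemma 1 gives (6).

For hard constraints, discard any with $a_j=0$, replace $(a_j,b_j)$ by $(a_j,b_j)/\nu$, and let $\nu\to0$. By dominated convergence, the posterior mean converges for each $Y$ to its hard counterpart, and so does each expectation on the right of (6). Fatou's lemma completes the proof of Theorem 1.

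For general $h$,
$$2(X\hat g-\theta)^\top(X\hat g-Xh)\ge|X\hat g-\theta|^2-|Xh-\theta|^2,$$
so (12) gives (10). The posterior expectation of $|Xg-\theta|^2$ is $|X\hat g-\theta|^2+\operatorname{tr}(X\Sigma X^\top)$, and the trace is at most $d_n$. Markov's inequality completes the proof of Theorem 5. ∎

### B.2 Proof of Theorem 2

The construction uses nearly independent constraints whose effects cancel in every direction except the observed one.

*The example.* Put $v=\rho/(1-\rho)$ and $r=(1+v)^{1/2}$. The expression in (1) is negative for very negative $t$, is positive for large $t$, and tends to zero as $t\to\infty$. Let $t$ be a maximizer, and set
$$w_0=r\{t+\rho\lambda(t)-m\}>0,\qquad\beta=\frac{\lambda(t)}{rw_0}.$$
Then $\beta w_0^2=\chi_\rho(m)$.

Let $W,Z_1,\dots,Z_J$ be independent standard normal variables, and let $\bar Z$ be the average of the $Z_j$. Define a Gaussian process on $\{0,1,\dots,J\}$ by
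$$g(0)=W,\qquad g(j)=W+s_J(Z_j-\bar Z).$$
Take one observation at $0$, with $\sigma^2=1/(J\beta)$, and the constraints $u_j(g)=g(j)+rm$. For large $J$, choose $s_J>0$ so that
$$\frac1{1+J\beta}+s_J^2\Big(1-\frac1J\Big)=v.$$
The left side is $v_j$. Hence $\rho_j=\rho$ and $m_j(0)=m$. Also $d_n<1$ and $s_J^2\to v$.

When $g^*=0$, the posterior density of $W$ is proportional to
$$\exp\big[J\{\ell_J(w)-\beta w^2/2\}+\sqrt{J\beta}\,\xi w-w^2/2\big], \tag{13}$$
where
$$\ell_J(w)=\frac1J\log E\prod_{j=1}^J\Phi\{w+rm+s_J(Z_j-\bar Z)\}.$$

*The limit of $\ell_J$.* These functions are nonpositive, and they are concave by Prékopa's theorem. Jensen's inequality gives $\ell_J(w)\ge-C(1+w^2)$, with $C$ independent of $J$. Every subsequence therefore has a further subsequence converging locally uniformly to a finite concave function $\ell$. We work along such a subsequence.

Since $\bar Z$ is independent of $(Z_j-\bar Z)_j$, for every $x$ we have
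$$E\exp\{J\ell_J(x+s_J\bar Z)\}=\Phi\Big\{\frac{x+rm}{(1+s_J^2)^{1/2}}\Big\}^J.$$
Apply Laplace's method to the left side, using $\ell_J\le0$ to control the tails. This gives
$$\max_w\Big\{\ell(w)-\frac{(w-x)^2}{2v}\Big\}=\log\Phi(x/r+m)\qquad(x\in\mathbb R). \tag{14}$$

Let $x_0=r(t-m)$, and let $w_1$ be the maximizer in (14) at $x_0$. The function $x\mapsto\ell(w_1)-(w_1-x)^2/(2v)$ lies below the right side of (14) and touches it at $x_0$. Their derivatives agree there, so
$$\frac{w_1-x_0}v=\frac{\lambda(t)}r.$$
Hence $w_1=w_0$. The optimality of $w_1$ also shows that $(w_1-x_0)/v=\beta w_0$ is a supergradient of $\ell$ at $w_0$. It follows that $w_0$ is the unique maximizer of $\ell(w)-\beta w^2/2$.

*The risk.* For each fixed $\xi$, Laplace's method applied to (13) now gives $\hat g(0)\to w_0$. The tails are again controlled by $\ell_J\le0$. The limit does not depend on the subsequence, so it holds along the full sequence. By Fatou's lemma,
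$$\liminf R/J=\liminf\beta\,E\hat g(0)^2\ge\beta w_0^2=\chi_\rho(m).$$
Theorem 1 gives $R\le1+J\chi_\rho(m)$, which completes the proof. ∎

### B.3 Proof of Theorem 3

Use the notation of Section B.1 with $h=g^*$. The posterior is proportional to $e^{-L}$, where
$$L(g)=\tfrac12|g|^2+\tfrac12|Xg-Y|^2-\sum_j\log\Phi\{u_j(g)\}.$$
Integration by parts gives $E\{\nabla L(g)^\top(g-h)\mid Y\}=D$. With $U_j=u_j(g)$, this reads
$$\hat g^\top(\hat g-h)+\operatorname{tr}\Sigma+(X\hat g-Y)^\top(X\hat g-\theta)+\operatorname{tr}(X\Sigma X^\top)=D+\sum_jE\big[\lambda(U_j)\{U_j-u_j(h)\}\mid Y\big].$$
By (1), the $j$th summand is at most $\chi_0\{u_j(h)\}$. By Lemma 1, the sum is thus at most $\frac12\log\{1/f(\mathcal C\mid h)\}$.

Take expectations over $Y$. The equality in (11) cancels the term $\operatorname{tr}(X\Sigma X^\top)$, leaving
$$R\le D-E\operatorname{tr}\Sigma+\tfrac14|h|^2+\tfrac12\log\{1/f(\mathcal C\mid h)\}.$$
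Let $B=X^\top X+\sum_ja_ja_j^\top$. Under the posterior, integration by parts also gives
$$E\{(g-\hat g)\nabla L^\top\}=I,\qquad E(\nabla L\,\nabla L^\top)=E\,\nabla^2L\preceq I+B.$$
The Cauchy–Schwarz inequality yields $\Sigma\succeq(I+B)^{-1}$. Since $B$ and $G$ have the same nonzero eigenvalues, $D-\operatorname{tr}\Sigma\le d_n^+$. This proves (7).

For (8), take $\sigma=1$ and $K=\tau I_n$. All constraints involve only the $n$ observed coordinates, so $d_n^+\le\operatorname{rank}G\le n$. As $\tau\to\infty$, the norm term vanishes and the posterior means converge for each $y$. Fatou's lemma gives (8).

For optimality, take $n=1$ and $f(\mathcal C\mid\theta)=\Phi(\theta)$. Then
$$\hat\theta=y+\lambda(y/\sqrt2)/\sqrt2\ge y/2,$$
so the risk is at least $\theta^2/4$ for $\theta<0$. Since $\log\{1/\Phi(\theta)\}\sim\theta^2/2$ as $\theta\to-\infty$, no smaller constant is possible in (8). The same is then true of (7). ∎

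### B.4 Proof of Theorem 4

*Part (i).* Reduce to $\mathbb R^D$ as in Section B.1. Apply Proposition 1 with $\mu=0$ and $S=I$ to the prior constraints together with the labels $u_i(g)=y_ig(z_i)$. The first inequality in (4) gives
$$-\tfrac14\|h\|_{\mathcal H}^2\le\mathcal P(h)+\sum_i\lambda(t_i)\Big\{t_i+\rho\lambda(t_i)-\frac{y_ih(z_i)}r\Big\}.$$
By (1), the $i$th summand is at most $\chi_\rho\{y_ih(z_i)/r-c\}-c\lambda(t_i)$.

The number $p_i$ in (3) is the leave-one-out predictive probability of $y_i$. At an error, $\Phi(t_i)\le p_i\le1/2$, so $\lambda(t_i)\ge\lambda(0)=\sqrt{2/\pi}$. All other $\lambda(t_i)$ are positive, and (9) follows.

*Part (ii), upper bound.* Apply (9) to $N=n+1$ observations, with
$$c^2=2\log(N\gamma^2),\qquad h=2\sqrt2\,c\,h_0/\gamma.$$
Each argument of $\chi_\rho$ is at least $c$. By Lemma 1, their total contribution is at most $Ne^{-c^2/2}=\gamma^{-2}$. The number of leave-one-out errors is therefore at most $\sqrt{\pi/2}\,(2c+1/c)/\gamma^2$. By exchangeability, dividing by $N$ bounds the expected error.

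*Part (ii), lower bound.* An input consists of a type $\alpha\in\{1,2\}$ and an independent uniform tag in $[0,1]$. All labels equal $1$. Let $x_1=\gamma(1,2)^\top$ and $x_2=\gamma(1,-2)^\top$. For inputs $z,z'$ of types $\alpha,\alpha'$, put
$$k(z,z')=x_\alpha^\top x_{\alpha'}+(1-5\gamma^2)1\{z=z'\}.$$
Then $k(z,z)=1$, and $h_0\equiv\gamma$ has norm at most one.

Let $\Lambda=\sqrt{\log(n\gamma^2)}$, assumed large, and give type 2 the probability $\Lambda/(100n\gamma^2)$. By Markov's inequality, with probability at least $1/2$ the sample counts of the two types satisfy
$$n_2\le\Lambda/(50\gamma^2),\qquad n_1\ge n/2.$$
It suffices to show that on this event a new input of type 2 is misclassified.

The inputs are almost surely distinct, so the second component of the kernel can be integrated out separately at each one. Let $W\sim N(0,I_2)$ be the weight vector of the first component, and put
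$$T_\alpha=\frac{x_\alpha^\top W}{(2-5\gamma^2)^{1/2}},\qquad\eta=\frac{\gamma^2}{2-5\gamma^2}\in[\gamma^2/2,\gamma^2].$$
The posterior of $W$ is proportional to $e^{-L}=e^{-|W|^2/2}\Phi(T_1)^{n_1}\Phi(T_2)^{n_2}$. The predictive probability of label $1$ at a new input of type 2 is the posterior mean of $\Phi(T_2)$.

Let $W^*$ be the posterior mode, let $\tau_\alpha$ be the value of $T_\alpha$ there, and set $F_\alpha=\eta n_\alpha\lambda(\tau_\alpha)$. The equation for the mode gives
$$\tau_1=5F_1-3F_2,\qquad\tau_2=5F_2-3F_1.$$
Since $\tau_1\le5F_1$ and $\lambda\ge\phi$, we have $F_1\ge(n\gamma^2/4)\,\phi(5F_1)$. If $F_1\le\Lambda/5$, the right side is at least $e^{\Lambda^2/2}/(4\sqrt{2\pi})$, which is impossible for large $\Lambda$. Hence $F_1>\Lambda/5$.

Suppose that $\tau_2\ge-4$. Then $\lambda(\tau_2)<5$, so $F_2\le5\gamma^2n_2\le\Lambda/10$. This gives $\tau_2\le\Lambda/2-3\Lambda/5<-4$ for large $\Lambda$, a contradiction. Therefore $\tau_2<-4$.

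Finally, $\nabla^2L\succeq I$, so under the posterior
$$E|W-W^*|^2\le E\{\nabla L(W)^\top(W-W^*)\}=2.$$
As $5\eta\le1$, it follows that $E(T_2-\tau_2)^2\le2$. Chebyshev's inequality gives
$$E\,\Phi(T_2)\le\Phi(-1)+2/9<1/2.$$
The new input is misclassified, so the expected error is at least $\Lambda/(200n\gamma^2)$. ∎
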